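# A curvature dichotomy for exact-Hessian sequential quadratic programming near analytic manifolds of solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov showed that sequential quadratic programming (SQP) needs no Hessian modifications to obtain descent near a solution with a unique multiplier and second-order sufficiency. We study the same question for nonisolated solutions. The problem is real-analytic, inactive constraints are omitted, the primal-dual solutions form a manifold with constant index sets, and second-order sufficiency holds transversally to it. No constraint qualification, strict complementarity or genericity is assumed. There are two cases.

If the manifold has a nondegenerate second fundamental form in some normal direction, consider exact-Hessian SQP with localized subproblem solutions and an explicit primal-dual stepsize slightly below one. From all but an arbitrarily small proportion of nearby points, it passes the descent and Armijo tests for the $l_1$-penalty function at every iteration and converges R-quadratically. The unit stepsize can fail. In the other case, at all but an arbitrarily small proportion of nearby points, the subproblem has no nearby solution with a nonsingular KKT matrix.

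For equality constraints with independent gradients, we also give a locally convergent model algorithm. It modifies the Hessian finitely often from almost every nearby point in the first case, and at every iteration in the second.

**Keywords:** sequential quadratic programming; nonisolated solutions; Hessian modification; penalty function; second fundamental form

**AMS Subject Classification:** 90C30; 90C55; 65K05

## 1. Introduction

Our subject is the problem
$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le 0, \tag{1}
$$
with real-analytic $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. Put $G=(h,g)$, $y=(\lambda,\mu)$, $u=(x,y)\in\mathbb R^N$ and $L(u)=f(x)+\langle y,G(x)\rangle$. Primes on $L$ denote derivatives in $u$. The residual of the Karush–Kuhn–Tucker (KKT) system is
$$
\rho(u)=\Big\|\Big(\frac{\partial L}{\partial x}(u),\ h(x),\ \min\{\mu,-g(x)\}\Big)\Big\|.
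$$

At a point $u$, the SQP subproblem with the exact Hessian $H=\frac{\partial^2L}{\partial x^2}(u)$ is
$$
\begin{array}{ll}
\text{minimize} & \langle f'(x),p\rangle+\tfrac12\langle Hp,p\rangle\\
\text{subject to} & h(x)+h'(x)p=0,\quad g(x)+g'(x)p\le0 .
\end{array}\tag{2}
$$
If $p$ is stationary in (2) with multiplier $\hat y$, we call $\hat u=(x+p,\hat y)$ a KKT pair of (2). As usual [10], the local analysis uses pairs satisfying the localization condition
$$
\|\hat u-u\|\le\delta . \tag{3}
$$

Let $\psi(x)=\|h(x)\|_1+\|\max\{0,g(x)\}\|_1$, $\varphi_c=f+c\psi$ and $\Delta=\langle f'(x),p\rangle-c\psi(x)$. Then $\varphi_c'(x;p)\le\Delta$ [10, Lemma 6.8]. For fixed $\bar c>0$, a linesearch method chooses
$$
c\ge\|\hat y\|_\infty+\bar c \tag{4}
$$
and checks the descent and Armijo inequalities
$$
\Delta\le-\gamma\|p\|^2,\qquad \varphi_c(x+\alpha p)\le\varphi_c(x)+\varepsilon\alpha\Delta . \tag{5}
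$$

Izmailov and Solodov [11] proved that the first inequality in (5) holds near a solution with a unique multiplier and the second-order sufficient condition. These are the assumptions of Bonnans' local convergence theorem [2], and they force the solution to be isolated. They thus exclude solutions that come in families because of a continuous symmetry or redundant parameters. We ask when the exact Hessian can still be left unmodified for such problems.

The established methods for nonisolated solutions alter the Newton system. Examples are the Levenberg–Marquardt method [18], stabilized SQP [17], the LP-Newton method [4], regularized Newton methods [13, 15] and rank truncation [19]. There are good reasons for this. Exact trust-region steps need not stay near a manifold of minimizers [15], and when multipliers are not unique, the dual Newton iterates typically avoid those satisfying second-order sufficiency [9]. The theory of the unaltered Newton method at singular solutions [7, 8] gives linear convergence, under a regularity condition in a null direction which never holds in the setting below.

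We show that the answer depends on the shape of the primal-dual solution set $Z$. Assumption A in Section 2 says that $Z$ is a manifold with constant index sets and that second-order sufficiency holds transversally to it. Call $Z$ *curved* if one of its second fundamental forms is nondegenerate, and *defective* otherwise. The word "most" below means all points of a thin tube around $Z$ except an arbitrarily small prescribed proportion, on which the constants may depend. Under Assumption A, with inactive constraints omitted, we prove the following.

1. If $Z$ is curved, then from most starting points the iteration
$$
u^{k+1}=u^k+\alpha_k(\hat u^k-u^k),\qquad 0<\alpha_k\le1-\rho(u^k)\ln^2\rho(u^k), \tag{6}
$$
with $\hat u^k$ satisfying (3), is well defined and passes both tests (5) at every step, for any fixed $\varepsilon<1/2$. With the largest stepsize allowed it converges R-quadratically (Theorem 3.2).
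2. The stepsize cannot simply be replaced by one. For a circle of solutions, unit steps can fail from most starting points (Example 3.4).
3. If $Z$ is defective, then at most points (2) has no nearby KKT pair with a nonsingular KKT matrix (Theorem 4.1).
4. For equality constraints with independent gradients, a safeguarded method converges from a full neighborhood. It makes finitely many modifications from almost every starting point if $Z$ is curved, and modifies at every iteration if $Z$ is defective (Theorem 5.2).

The curved case covers an open dense part of every compact solution set which has unique multipliers and quadratic growth and contains no line segment (Proposition 3.3). Nonunique multipliers at an isolated primal solution belong to the defective case.

The mechanism is as follows. Near a curved $Z$, the matrix $L''$ has tangential eigenvalues comparable to the distance from $Z$, so it is regularized without any intervention. Whether this happens depends on the direction from $Z$ to the iterate, and the small gap $1-\alpha_k$ keeps that direction almost constant.

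Several tools are borrowed. Tracking the direction and the length of the error separately goes back to Griewank [7]. Stepsizes just below one preserve centrality in a similar way in interior-point methods [14]. The degree argument is standard [5], the invariance of the residual direction under the Newton flow underlies [16], and the fact that defective manifolds are ruled is classical [6].

Section 2 analyzes one step. Sections 3 and 4 treat the two cases, and Section 5 contains the model algorithm.

## 2. On the SQP step near a manifold of solutions

Let $\bar z=(\bar x,\bar y)$ be a KKT pair of (1). If the multiplier estimate of a constraint inactive at $\bar x$ starts at zero, it stays zero under short steps, and that constraint has no effect. We omit such constraints, so that $G(\bar x)=0$.

Let $I_+$ and $I_0$ index the inequalities with $\bar y_i>0$ and $\bar y_i=0$. Let $P$ consist of $I_+$ and the indices of the equalities. The critical cone is
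$$
C(\bar x)=\{\xi\mid G_P'(\bar x)\xi=0,\ G_{I_0}'(\bar x)\xi\le0\}.
$$

**Assumption A.** There is a $d$-dimensional analytic manifold $Z\ni\bar z$ of KKT pairs with the following properties.

- (A1) On $Z$ we have $G(x)=0$ and $y_{I_0}=0$. Moreover, $(\bar x,y)\in Z$ for every multiplier $y$ at $\bar x$ close to $\bar y$.
- (A2) Let $T$ be the tangent space of $Z$ at $\bar z$, and $T_x$ its primal projection. Then $T_x\ne\mathbb R^n$, and $\langle\frac{\partial^2L}{\partial x^2}(\bar z)\xi,\xi\rangle>0$ for all $\xi\in C(\bar x)\setminus T_x$.

For $d=0$ this says that the multiplier is unique and second-order sufficiency holds, as in [11].

Put $Y=\{w\mid(0,w)\in T\}$ and $V=T_x^\perp\times Y^\perp$. Then $\mathbb R^N=T\oplus V$. Parametrize $Z$ as a graph over $T$ along $V$ by $z(t)=(z_x(t),z_y(t))$, $t\in\mathbb R^d$, with $z(0)=\bar z$. Thus $z''$ takes values in $V$. We work with $\|t\|\le2\bar t$ for a small fixed $\bar t>0$.

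Every nearby point has a unique representation
$$
u=z(t)+v,\qquad v=(e,w)\in V,\qquad r=\|v\|,\qquad\theta=v/r\ \ (v\ne0).
$$
The map $(t,v)\mapsto u$ has constant Jacobian determinant. Our tubes are
$$
U_s=\{z(t)+v\mid\|t\|\le\bar t,\ 0<\|v\|\le s\}.
$$
Choose $\bar t$ and $\delta>0$ so that $y_i\ge\bar y_i/2$, $i\in I_+$, at all points within distance $2\delta$ of this part of $Z$. This is the $\delta$ in (3). The letter $C$ denotes positive constants which may change from line to line.

A *second fundamental form* of $Z$ is a bilinear form $\langle\nu,z''(t)[\cdot,\cdot]\rangle$ with $\nu$ normal to $Z$ at $z(t)$. The manifold is *curved* if one of these forms is nondegenerate, or if $d=0$. Otherwise it is *defective*. By analyticity, this does not depend on $\bar t$.

By (A1), $L'(z(t))=0$. Differentiating gives $L''(z(t))z'(t)=0$, and differentiating again gives
$$
\langle M_t(v)a,b\rangle:=L'''(z(t))[v,z'(t)a,z'(t)b]=-\langle L''(z(t))v,\ z''(t)[a,b]\rangle . \tag{7}
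$$
This defines a symmetric $d\times d$ matrix $M_t(v)$, linear in $v$.

Let $W=\{u\mid y_{I_0}=0\}$. Since $Z\subset W$, we have
$$
W=(V\cap W)\oplus\operatorname{im}z'(t),\qquad V=(V\cap W)\oplus W^\perp . \tag{8}
$$
With $\Pi$ denoting Euclidean projection, define
$$
K=\{v\in V\mid w_{I_0}\ge0\},\qquad D(\Lambda_x,\Lambda_y)=\Pi_V(\Lambda_x,-\Lambda_y),
$$
$$
\Psi_t(v)=v-\Pi_K\big(v-DL''(z(t))v\big),\qquad v\in V.
$$

**Lemma 2.1.** *Under Assumption A, if $\bar t$ is small enough, then $\|v\|\le C\|\Psi_t(v)\|$ on $V$, and $\Psi_t$ has degree one. The matrix $L''(z(t))$ is injective on $V\cap W$. For small $r$,*
$$
r/C\le\rho(u)\le Cr . \tag{9}
$$

*Proof.* For $s\ge0$ let $A_sv=DL''(\bar z)v+s(e,0)$, and suppose that $v=\Pi_K(v-A_sv)$. Then $v\in K$, the $W$-component of $A_sv$ is zero, its $I_0$-components are nonnegative, and
$$
0=\langle A_sv,v\rangle=\Big\langle\frac{\partial^2L}{\partial x^2}(\bar z)e,e\Big\rangle+s\|e\|^2 .
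$$
From $L''(\bar z)T=\{0\}$ we get $G'(\bar x)T_x=\{0\}$ and $G'(\bar x)^{\rm T}Y=\{0\}$. Hence the dual part of $A_sv$ equals $-G'(\bar x)e$, and so $e\in C(\bar x)$. Since $e\in T_x^\perp$, (A2) gives $e=0$. The primal part of $A_sv$ is now $G'(\bar x)^{\rm T}w$, and it vanishes. Thus $w$ is a feasible direction for the multiplier set at $\bar y$. By (A1), $w\in Y$, and therefore $w=0$.

For large $s$ we have $\langle A_sv,v\rangle\ge0$ on $V$. Replacing $A_s$ by $(1-\varsigma)A_s+\varsigma I$, $\varsigma\in(0,1]$, then also leaves $v=0$ as the only solution. At $\varsigma=1$ the resulting map is the identity. So $\Psi_0$ vanishes only at zero and has degree one. Positive homogeneity and continuity give the first two assertions for small $t$.

If $v\in V\cap W$ and $L''(z(t))v=0$, then $\Psi_t(v)=0$. This proves injectivity.

The upper bound in (9) is Lipschitz continuity of $\rho$. Comparing components in (8) gives $\|v-\Pi_K(v-DL'(u))\|\le\rho(u)$ for small $r$. Since $L'(u)=L''(z(t))v+O(r^2)$, the lower bound follows. □

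Define
$$
\chi(t,v)=\|e\|^2\,\det M_t(v)\prod_{i=1}^{l+m}\langle G_i'(z_x(t)),e\rangle ,
$$
where empty determinants and products equal one.

**Lemma 2.2.** *Under Assumption A, $Z$ is curved if and only if $\det M_t(v)\not\equiv0$. In that case $\chi\not\equiv0$.*

*Proof.* The vector $L''(z(t))v$ is normal to $Z$, so by (7) each $M_t(v)$ is a second fundamental form.

Conversely, $z''$ takes values in $V\cap W$, where $L''(z(t))$ is injective. Every linear functional on that subspace therefore has the form $\langle L''(z(t))v,\cdot\rangle$. We may take $v\in V$, because $L''z'=0$. So every second fundamental form is some $M_t(v)$.

By analyticity, it remains to show that in the curved case no factor of $\chi$ vanishes identically. For $\|e\|^2$ this holds because $T_x\ne\mathbb R^n$.

Suppose that $\langle G_i'(z_x(t)),e\rangle\equiv0$. This gradient also annihilates $\operatorname{im}z_x'(t)$, so it vanishes for all $t$. The coordinate vector $\iota$ of $y_i$ then satisfies $L''(z(t))\iota\equiv0$. By (A1), $\iota\in T\subset W$. By (8) and injectivity, $\iota=z'(t)b$ for some $b=b(t)\ne0$. Differentiating $L''(z(t))\iota\equiv0$ gives $M_t(v)b=0$ for all $v$, a contradiction. □

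The zero set of a nonzero analytic function is null, and $\chi$ is homogeneous in $v$. So in the curved case, *the proportion of $U_s$ on which $|\chi(t,\theta)|<\eta$ is independent of $s$ and tends to zero with $\eta$.* Put
$$
\Omega_\eta=\{z(t)+v\mid \|t\|\le2\bar t,\ v\ne0,\ |\chi(t,\theta)|\ge\eta\}.
$$
In statements about $\Omega_\eta$, constants may depend on $\eta$. On this set,
$$
\|M_t(v)^{-1}\|\le C/r,\qquad\|e\|\ge r/C,\qquad|\langle G_i'(z_x(t)),e\rangle|\ge r/C\quad\forall i. \tag{10}
$$

We now express (2) in these coordinates, abbreviating $z=z(t)$. Write a candidate pair as
$$
\hat u=z+z'a+\hat v,\qquad a\in\mathbb R^d,\quad\hat v\in V,
$$
and let $\Lambda=L'(u)+L''(u)(\hat u-u)$. Then $\Lambda=L''(z)\hat v+R$, where
$$
R=[L'(u)-L''(u)v]+[L''(u)-L''(z)](z'a+\hat v). \tag{11}
$$
The first bracket is $O(r^2)$. Hence, for all $a$ and $\hat v$,
$$
\|R\|\le Cr(r+\|a\|+\|\hat v\|),\qquad
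\|z'^{\rm T}R-M_t(v)a\|\le Cr(r+r\|a\|+\|\hat v\|). \tag{12}
$$

If $r\le\delta$ and (3) holds, then $\hat y_{I_+}>0$. The KKT system of (2) becomes $\Lambda\perp W$ and $\min\{\hat y_i,-\Lambda_i\}=0$ for $i\in I_0$. By (8), this is equivalent to
$$
\hat v=\Pi_K\big(\hat v-DL''(z)\hat v-DR\big),\qquad z'^{\rm T}R=0. \tag{13}
$$
The first equation gives $\|\Psi_t(\hat v)\|\le\|R\|$. For small $r$, Lemma 2.1 and (12) then yield
$$
\|\hat v\|\le Cr(r+\|a\|). \tag{14}
$$
Estimate (14) holds whether or not $Z$ is curved.

**Lemma 2.3.** *Let Assumption A hold and let $\eta>0$. For $u\in\Omega_\eta$ with $r$ small enough, (2) has a KKT pair satisfying (3). Every such pair satisfies $\|a\|\le Cr$ and $\|\hat v\|\le Cr^2$. For $\alpha\in[0,1]$, the coordinates of $u+\alpha(\hat u-u)$ satisfy*
$$
\|t^+-t\|\le C\alpha r,\qquad\|v^+-(1-\alpha)v\|\le C\alpha r^2. \tag{15}
$$

*Proof.* For $\varsigma\in[0,1]$ consider the system
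$$
\hat v=\Pi_K\big(\hat v-DL''(z)\hat v-\varsigma DR\big),\qquad\varsigma z'^{\rm T}R+(1-\varsigma)M_t(v)a=0 .
$$
Every solution satisfies (14). By (10) and (12), it also satisfies $\|a\|\le C(r+r\|a\|+\|\hat v\|)$. For small $r$ these inequalities give $\|a\|\le Cr$ and $\|\hat v\|\le Cr^2$, uniformly in $\varsigma$.

At $\varsigma=0$ the system is defined by the product of $\Psi_t$ and $M_t(v)$, which has degree $\pm1$. Hence (13) has a solution, and the bounds show that it satisfies (3).

Finally,
$$
t^+=t+\alpha a,\qquad v^+=(1-\alpha)v+\alpha\hat v-[z(t+\alpha a)-z(t)-\alpha z'(t)a], \tag{16}
$$
which gives (15). □

For $m=0$, nonsingularity of $M_t(v)$ is 2-regularity of $L'$ in the direction $v$, in the sense of [8]. In [8] the direction belongs to $\ker L''$, where (7) vanishes. Here it is transversal to the kernel.

## 3. On descent and convergence in the curved case

Fix $\bar c>0$ and $\varepsilon\in(0,1/2)$. If $P=\emptyset$, then $z_y\equiv0$. In that case, by (A2) and compactness, we may take $\bar t$ so small that
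$$
\langle f''(z_x(t))e,e\rangle\ge\|e\|^2/C\quad\text{whenever } e\in T_x^\perp,\ G'(z_x(t))e\le0. \tag{17}
$$

**Lemma 3.1.** *Let Assumption A hold and let $\eta>0$. There is $\gamma>0$ such that (5) holds for every $u\in\Omega_\eta$ with $r$ small enough, every KKT pair of (2) satisfying (3), every $c$ satisfying (4), and every $\alpha\in(0,\,1-\rho(u)\ln^2\rho(u)]$.*

*Proof.* Lemma 2.3 gives $p=-e+z_x'a+O(r^2)$, so $\|p\|\le Cr$. By (10), $|G_i(x)|\ge r/C$ for every $i$, and $G_i(x)$ has the sign of $\langle G_i'(z_x),e\rangle$. The KKT system of (2) gives
$$
\begin{aligned}
\Delta&=-\langle Hp,p\rangle+\langle\hat y,G(x)\rangle-c\psi(x)\\
&\le-\langle Hp,p\rangle-(c-\|\hat y\|_\infty)\psi(x)-\sum_{i\in I_+}\hat y_i\max\{0,-G_i(x)\}.
\end{aligned}\tag{18}
$$

By (9), $1-\alpha\ge r\ln^2r/C$. An inequality constraint satisfied at $x$ therefore remains satisfied, since
$$
G_i(x+\alpha p)\le-(1-\alpha)r/C+Cr^2<0 .
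$$
For any other constraint, the violation at $x+\alpha p$ is at most
$$
(1-\alpha)|G_i(x)|+C\alpha^2r^2\le(1-\alpha+C\alpha r)|G_i(x)|.
$$
Consequently,
$$
\varphi_c(x+\alpha p)-\varphi_c(x)\le\alpha\Delta+C\alpha r\,c\psi(x)+\tfrac12\alpha^2\langle f''(x)p,p\rangle+C\alpha r^3. \tag{19}
$$

Suppose first that $P\ne\emptyset$ or $\psi(x)>0$. Then $\psi(x)$ or the sum in (18) is at least $r/C$. Also, $c-\|\hat y\|_\infty\ge\max\{\bar c,c/C\}$ and $\langle Hp,p\rangle=O(r^2)$. Hence $\Delta\le-(r+c\psi(x))/C$, and the last three terms in (19) are $O(\alpha r|\Delta|)$.

Suppose now that $P=\emptyset$ and $\psi(x)=0$. Then $\|y\|\le r$, $f''(z_x)z_x'=0$ and $G'(z_x)e\le0$. Both $\langle Hp,p\rangle$ and $\langle f''(x)p,p\rangle$ equal $\langle f''(z_x)e,e\rangle+O(r^3)$. By (10), (17) and (18),
$$
\Delta\le-\langle Hp,p\rangle\le-r^2/C.
$$
The last three terms in (19) now add up to at most $\alpha(1/2+Cr)|\Delta|$.

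In both cases (5) follows for small $r$. □

**Theorem 3.2.** *Let Assumption A hold with $Z$ curved. For each $\eta>0$ there are $s,\gamma,C>0$ such that, for every $u^0\in U_s\cap\Omega_\eta$, iteration (6) with $\hat u^k$ satisfying (3) can be continued indefinitely. Every such sequence has the following properties.*

*(a) Both inequalities (5) hold at every iteration, for any penalty parameter satisfying (4).*

*(b) If $\sum\alpha_k=\infty$, then $u^k$ converges to some $u^*=(x^*,y^*)\in Z$, and*
$$
\|u^{k+1}-u^*\|\le C(1-\alpha_k)\|x^k-x^*\| .
$$
*In particular, both $u^k$ and $x^k$ converge Q-superlinearly if $\alpha_k\to1$.*

*(c) If $\alpha_k=1-\rho(u^k)\ln^2\rho(u^k)$ for all $k$, then $\|u^k-u^*\|\le Cr_0^{\,2^{k-1}}$, where $r_0=\|v^0\|<1$.*

*The proportion of $U_s$ outside $\Omega_\eta$ does not depend on $s$ and tends to zero with $\eta$.*

*Proof.* The last assertion was established after Lemma 2.2. We use Lemmas 2.3 and 3.1 with $\eta/2$ in place of $\eta$.

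Put $\ell_k=\ln(1/r_k)$, and suppose that $u^0,\dots,u^k\in\Omega_{\eta/2}$ with $r_j\le s$ for $j\le k$. By (6) and (9), $1-\alpha_k\ge r_k\ell_k^2/C$. Thus (15) gives
$$
v^{k+1}=(1-\alpha_k)r_k(\theta^k+E^k),\qquad\|E^k\|\le C\alpha_k/\ell_k^2 .
$$
For small $s$ it follows that
$$
0<r_{k+1}\le(1-\alpha_k)(1+\alpha_k/2)r_k\le(1-\alpha_k/2)r_k \tag{20}
$$
and
$$
\|t^{k+1}-t^k\|+\|\theta^{k+1}-\theta^k\|\le C\alpha_k/\ell_k^2 .
$$
The same estimates hold at the earlier steps. In particular, $\ell_j\ge\ell_0+\frac12\sum_{i<j}\alpha_i$, and hence
$$
\sum_{j\le k}\frac{\alpha_j}{\ell_j^2}\le2\int_{\ell_0}^\infty\frac{d\ell}{(\ell-1/2)^2}\le\frac4{\ell_0}.
$$
So $(t^{k+1},\theta^{k+1})$ lies within $C/\ell_0$ of $(t^0,\theta^0)$. For small $s$, uniform continuity of $\chi$ gives $u^{k+1}\in\Omega_{\eta/2}$. By induction the iteration is well defined, and (a) holds.

If $\sum\alpha_k=\infty$, then $r_k\to0$ by (20). Moreover,
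$$
\|t^{k+1}-t^k\|\le C\alpha_kr_k\le2C(r_k-r_{k+1}).
$$
Hence $u^k\to u^*\in Z$ and $\|u^k-u^*\|\le Cr_k$.

We also have $r_k\le C\|x^k-x^*\|$. If constraints are present, this follows from $|G_i(x^k)|\ge r_k/C$ and $G_i(x^*)=0$. Otherwise $u=x$, and it follows from (9). Together with (20), these bounds prove (b).

In case (c), $r_{k+1}\le Cr_k^2\ell_k^2$. For small $s$ this implies
$$
\ell_{k+1}\ge2\ell_k(1-\ell_k^{-1/2})\ge\tfrac32\ell_k.
$$
Then $\prod_k(1-\ell_k^{-1/2})\ge1/2$ if $s$ is small enough, and so $\ell_k\ge2^{k-1}\ell_0$. □

*Remark 1.* These subproblems are often nonconvex on their feasible sets. Let $m=0$ and $d\ge1$, and let $h'(\bar x)$ have full row rank. For a unit vector $b\in\mathbb R^d$, choose $\xi=z_x'b+O(r)$ in $\ker h'(x)$ and put $\zeta=(\xi,z_y'b)$. Then
$$
\langle H\xi,\xi\rangle=\langle L''(u)\zeta,\zeta\rangle=r\langle M_t(\theta)b,b\rangle+O(r^2).
$$
Since $M_t(-\theta)=-M_t(\theta)$, this matrix has a negative eigenvalue for at least half of the starting points in Theorem 3.2. The eigenvalue stays negative along the run. For these points, every step is a stationary point of a subproblem that is unbounded below. An inertia test would reject all these steps, although they pass (5). This is relevant to inertia-free strategies such as [3].

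The next result verifies the hypotheses in familiar terms.

**Proposition 3.3.** *Let $S$ be a compact set of feasible points of (1) on which $f=\bar f$. Suppose that each $x\in S$ has exactly one multiplier $y(x)$, and that for some $\kappa>0$,*
$$
f(x)\ge\bar f+\kappa\operatorname{dist}(x,S)^2\quad\text{for all feasible } x\text{ near }S.
$$
*If $S$ contains no line segment, then for all $\bar x$ in a relatively open dense subset of $S$, Assumption A holds at $(\bar x,y(\bar x))$ after omitting inactive constraints, and $Z$ is curved.*

*Proof.* Locally, $S$ is the set of feasible points with $f=\bar f$. It is therefore semianalytic, and so it is an analytic manifold near each point of an open dense subset [1].

Uniqueness of the multiplier is equivalent to the Mangasarian–Fromovitz condition for the system $G_P=0$, $G_{I_0}\le0$ [12]. It implies local boundedness of the multipliers, so $y(\cdot)$ is continuous on $S$. Remove from $S$ the relative boundaries of the zero sets of all $G_i$ and $y_i$, which are nowhere dense. Near a remaining manifold point $\bar x$ the index sets are constant. The gradients indexed by $P$ are independent, so $y(\cdot)$ is analytic there. Its graph $Z$ satisfies (A1), and $T_x$ is the tangent space of $S$. Since $S$ contains no segment, $T_x\ne\mathbb R^n$.

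Each $\xi\in C(\bar x)$ is tangent to an arc $x(s)=\bar x+s\xi+o(s)$, $s\ge0$, satisfying $G_P=0$, $G_{I_0}\le0$. On this arc $f=L(\cdot,\bar y)$. The growth condition thus gives
$$
\Big\langle\frac{\partial^2L}{\partial x^2}(\bar z)\xi,\xi\Big\rangle\ge2\kappa\operatorname{dist}(\xi,T_x)^2,
$$
which is (A2).

If $\nu$ is normal to $S$, then $(\nu,0)$ is normal to $Z$ and has the same second fundamental form. So it suffices to show that $S$ is curved. In orthogonal coordinates write $S$ locally as $\{(t,\phi(t))\}$, and let $\Gamma(t,\nu)=(-\phi'(t)^{\rm T}\nu,\nu)$.

If $S$ is defective, the maximal rank of $\Gamma'$ is $n-j$ with $j\ge1$. Near a point where this rank is attained, the fibers of $\Gamma$ are connected $j$-dimensional manifolds, and $\operatorname{im}\Gamma'$ is constant along each of them. On a curve in a fiber, $\nu$ is constant and $\langle\nu,\phi''(t)[\dot t,\cdot]\rangle=0$. It follows that $(\dot t,\phi'(t)\dot t)\perp\operatorname{im}\Gamma'$. Hence $(t,\nu)\mapsto(t,\phi(t))$ embeds the fiber in an affine space of dimension $j$. Its image is open in that space, so $S$ contains a segment, a contradiction. □

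An orbit of a compact group of orthogonal transformations lies on a sphere, and so contains no segment. Under the other hypotheses of Proposition 3.3, Theorem 3.2 thus applies to such solution sets without removing the symmetry.

**Example 3.4 (failure of unit steps).** Near $\bar x=(1,0,0,0)$ write $(x_1,x_2)=(1+b)(\cos\vartheta,\sin\vartheta)$, and let
$$
f(x)=\tfrac12b^2+x_3^2\vartheta,\qquad h(x)=(x_3+x_4^2,\ x_4+x_3^2).
$$
The constraint gradients are independent, and the solutions form the arc $b=x_3=x_4=0$, with $\lambda=0$. Assumption A holds and $Z$ is curved.

We claim that there is a fixed ball around $\bar x$ with the following property. Let $\eta\in(0,1)$, and let $x^0$ be close enough to the arc, with
$$
\eta\le\big|\ln|x_3^0/x_4^0|\big|\le1/\eta. \tag{21}
$$
Then no infinite sequence of unit SQP steps from $x^0$ stays in the ball. The proportion of a tube excluded by (21) tends to zero with $\eta$.

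The linearized constraints give
$$
x_3^+=\frac{x_4^2-2x_4x_3^2}{1-4x_3x_4},\qquad x_4^+=\frac{x_3^2-2x_3x_4^2}{1-4x_3x_4}.
$$
Put $A_k=-2^{-k}\ln|x_3^k|$ and $B_k=-2^{-k}\ln|x_4^k|$. As long as both lie within $2/\eta$ of a large $A_0$,
$$
|A_{k+1}-B_k|+|B_{k+1}-A_k|+|x_3^{k+1}/x_3^k|\le C\exp\big(-2^k(A_0-6/\eta)\big).
$$
For large $A_0$ these bounds sum to less than $\eta/8$, so by induction they hold for all $k$. Thus $A_k$ is within $\eta/8$ of $A_0$ for even $k$, and of $B_0$ for odd $k$. By (21), $A_{k+1}-A_k\le-\eta/2$ for all $k$ of one parity.

Let $s=x_3^2$, and let $q$ be the component of $(p_1,p_2)$ along $(-\sin\vartheta,\cos\vartheta)$. The first two stationarity equations of (2) show that the radial component is $-b+sq/(1+b)^2$, and that
$$
q\Big(b-\frac{s^2}{(1+b)^3}\Big)=s\Big(1-\frac{2x_3^+}{x_3}-\frac b{1+b}\Big),\qquad
(1+b^+)^2=\Big(1+\frac{sq}{(1+b)^2}\Big)^2+q^2 .
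$$
If the sequence stays in a small ball, then $b$, $q$ and $s$ are small. The first equation shows that $|qb|$ is comparable to $s$. The second then shows that $b^+$ is comparable to $q^2$. Hence $|b^+|b^2$ is comparable to $x_3^4$.

For $\beta_k=-2^{-k}\ln|b_k|>0$, this reads $\beta_{k+1}+\beta_k=2A_k+O(2^{-k})$. Therefore
$$
\beta_{k+2}-\beta_k=2(A_{k+1}-A_k)+O(2^{-k}).
$$
Along one parity $\beta_k\to-\infty$, which is a contradiction.

The example also shows that some starting points must be excluded in Theorem 3.2. Arbitrarily close to $\bar x$ there are points with $x_3=x_4\ne0$ and $b(1+b)^3=s^2$, and at these points (2) has no stationary point.

## 4. On the defective case

Call a KKT pair $\hat u$ of (2) *regular* if there is an index set $B$, containing the equalities, such that the linearized constraints indexed by $B$ are active, $\hat y_i=0$ for $i\notin B$, and the KKT matrix
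$$
\begin{pmatrix}H&G_B'(x)^{\rm T}\\ G_B'(x)&0\end{pmatrix}
$$
is nonsingular. For $m=0$ this just means that the Newton step is well defined. The function $f(x)=x_1^2$ on $\mathbb R^2$ shows that regularity cannot be dropped from the next theorem.

**Theorem 4.1.** *Let Assumption A hold with $Z$ defective. There is an analytic function $\tilde\chi(t,v)\not\equiv0$, homogeneous in $v$, with the following property. For each $\eta>0$ there is $s>0$ such that, if $u\in U_s$ and $|\tilde\chi(t,\theta)|\ge\eta$, then (2) has no regular KKT pair with $\|\hat u-u\|\le s$.*

Thus, however close such a point is to $Z$, a regular exact-Hessian step has length bounded away from zero.

*Proof.* For $B\supset P$, let $F_B$ be obtained from $L'$ by replacing the component $G_i(x)$ with $y_i$ for each $i\notin B$. Then $F_B=0$ on $Z$. A regular KKT pair satisfying (3), with $r\le\delta$, has the form
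$$
\hat u=u-F_B'(u)^{-1}F_B(u) \tag{22}
$$
for one of these sets $B$.

Consider each $B$ with $\det F_B'\not\equiv0$. By Cramer's rule, every component of the coordinates $(a,\hat v)$ of (22) is an analytic function of $(t,v)$ divided by $\det F_B'$. Expand these denominators, and all numerators that are not identically zero, in homogeneous polynomials of $v$ with coefficients analytic in $t$. Let $\tilde\chi$ be the product of the lowest nonzero terms of all these expansions.

If $\tilde\chi(t^*,\theta^*)\ne0$, then near $(t,\theta,r)=(t^*,\theta^*,0)$ each nonzero component equals an integer power of $r$ times a nonvanishing analytic function.

Suppose the assertion fails for some $\eta$. By compactness, there are a fixed $B$ and points $u^j$ with $(t^j,\theta^j,r_j)\to(t^*,\theta^*,0)$ and $\tilde\chi(t^*,\theta^*)\ne0$, at which (22) is a KKT pair of (2) and $\hat u^j-u^j\to0$. Then $a^j\to0$, so all powers occurring in $a$ are at least one. By (14), $\hat v^j=O(r_j^2)$, so all powers occurring in $\hat v$ are at least two. Consequently, for *all* $(t,\theta,r)$ near $(t^*,\theta^*,0)$ with $r>0$, the matrix $F_B'(u)$ is nonsingular and
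$$
a=O(r),\qquad\hat v=O(r^2).
$$

In this region consider the Newton flow $\dot u=-F_B'(u)^{-1}F_B(u)$, with time $\tau$. In our coordinates it reads $\dot t=a$, $\dot v=-v+\hat v$. Hence
$$
\dot r=-r+O(r^2),\qquad\dot t=O(r),\qquad\dot\theta=O(r).
$$
For initial points in some nonempty open set $\mathcal O$, the trajectory therefore stays in the region for all $\tau\ge0$, with $r(\tau)\le r(0)\exp(-3\tau/4)$. It follows that $t(\tau)$ and $\exp(\tau)v(\tau)$ have limits $t_\infty$ and $v_\infty$.

Along the flow, $F_B(u(\tau))=\exp(-\tau)F_B(u(0))$. Also, $F_B(u)=F_B'(z(t))v+O(r^2)$. Passing to the limit, we obtain
$$
F_B(u(0))=\Gamma(t_\infty,v_\infty),\qquad\text{where }\Gamma(t,v)=F_B'(z(t))v .
$$
So the image of $\Gamma$ contains the nonempty open set $F_B(\mathcal O)$.

On the other hand, by Lemma 2.2, for every $(t,v)$ there is $b\ne0$ with $M_t(v)b=0$. The vector $\zeta=z'(t)b$ lies in $W$, so $\langle\zeta,F_B(\cdot)\rangle=\langle\zeta,L'(\cdot)\rangle$. For all $(a,\omega)\in\mathbb R^d\times V$ we get
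$$
\langle\zeta,\Gamma'(t,v)(a,\omega)\rangle=\langle M_t(v)b,a\rangle+\langle L''(z(t))\zeta,\omega\rangle=0 .
$$
Thus $\Gamma'$ is singular everywhere, and by Sard's theorem the image of $\Gamma$ is null. This is a contradiction. □

*Remark 2.* Suppose that the multipliers at $\bar x$ are not unique, and that second-order sufficiency holds at some $\bar y$ in the relative interior of the multiplier set. Then Assumption A holds with $Z$ a piece of an affine space, and Theorem 4.1 applies. This is a one-step form of the repulsion studied in [9], with no nondegeneracy condition on the second derivatives of the constraints.

## 5. Equality-constrained problems and a model algorithm

Theorem 3.2 excludes a set of small but positive measure. We now show that, with a safeguard, almost every run eventually avoids this set. Throughout this section $m=0$, so $\rho(u)=\|L'(u)\|$ and $W=\mathbb R^N$.

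**Algorithm 5.1.** Choose $u^0$ and $\sigma\in(0,1/10]$, and set $k=0$.

1. Let $\rho_k=\rho(u^k)$. Stop if $\rho_k=0$.
2. If $L''(u^k)$ is nonsingular and $\|L''(u^k)^{-1}\|\le\rho_k^{-1-\sigma}$, set $\tau_k=0$. Otherwise set $\tau_k=\rho_k^{1-\sigma}$.
3. Compute the KKT pair $\hat u^k$ of (2) with $H$ replaced by $H+\tau_kI$.
4. Set $\alpha_k=1-\rho_k^{1-4\sigma}$ and $u^{k+1}=u^k+\alpha_k(\hat u^k-u^k)$. Increase $k$ and return to step 1.

This is a local scheme. Its stepsizes are prescribed, and the tests (5) appear as conclusions.

**Theorem 5.2.** *Let $m=0$, let $h'(\bar x)$ have full row rank, and let Assumption A hold. There is a neighborhood $U$ of $\bar z$ such that, for every $u^0\in U\setminus Z$, Algorithm 5.1 is well defined and converges to a point of $Z$, with $\rho_{k+1}\le C\rho_k^{2-4\sigma}$. Moreover:*

*(a) If $Z$ is curved, then for almost every $u^0\in U$ there is $\gamma>0$ such that, for all large $k$, we have $\tau_k=0$, and (5) holds for any $c$ satisfying (4).*

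*(b) If $Z$ is defective, then $\tau_k>0$ for all $k$. For almost every $u^0\in U$ there is $s>0$ such that, for all large $k$, the unmodified subproblem has no regular KKT pair within distance $s$ of $u^k$.*

*Proof.* We use the coordinates $\xi=(t,\theta,\ell)$, where $\ell=\ln(1/r)$ is large. Step 2 divides the points into two sets, which we call branches. We show that on each branch the iteration map has a Lipschitz inverse. Preimages of sets then grow in measure at most exponentially with $k$, while the exceptional sets shrink doubly exponentially.

*Step 1: the scaled system.* Write the brackets in (11) as $r^2R_0$ and $rR_1$, and put $\omega=\rho/r$. The functions $R_0$, $R_1$ and $\omega$ are smooth in $(t,\theta,r)$ up to $r=0$. Moreover, $\omega>0$, and $R_1=L'''(z)[\theta]$ at $r=0$.

Let $X=(X_1,X_2)=(a/r,\hat v/r^2)$, $\hat\tau=\tau/r$ and $J=\operatorname{diag}(I,0)$. The system solved in step 3 of the algorithm is
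$$
\mathcal AX:=L''(z)X_2+(R_1+\hat\tau J)(z'X_1+rX_2)=\hat\tau J\theta-R_0. \tag{23}
$$
Since $L''(z)$ is injective on $V$ and $r\hat\tau$ is small, any equation $\mathcal AX=q$ implies
$$
\|X_2\|\le C\big(\|q\|+(1+\hat\tau)\|X_1\|\big). \tag{24}
$$

On the unmodified branch, $\mathcal AX=r^{-1}L''(u)(z'X_1+rX_2)$. The test in step 2 gives $\|X_1\|\le Cr^{-\sigma}\|q\|$. By (24), $\|\mathcal A^{-1}\|\le Cr^{-\sigma}$.

On the modified branch, $\hat\tau=r^{-\sigma}\omega^{1-\sigma}$ is large. The matrix $z'^{\rm T}Jz'$ is positive definite, because independence of the gradients gives $Y=\{0\}$. Multiplying $\mathcal AX=q$ by $z'^{\rm T}$ yields
$$
\hat\tau\|X_1\|\le C(\|q\|+r\hat\tau\|X_2\|).
$$
Together with (24), this gives $\|\mathcal A^{-1}\|\le C$.

On both branches, therefore, (23) has a unique solution, and $\|X\|\le Cr^{-\sigma}$.

Take two points $\xi,\tilde\xi$ of the same branch with $|\ell-\tilde\ell|\le1$. The coefficients and right-hand sides of (23) at these points differ by $O(\|\xi-\tilde\xi\|)$ on the unmodified branch, and by $O(r^{-\sigma}\|\xi-\tilde\xi\|)$ on the modified one. Subtracting the two systems, we obtain in both cases
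$$
\|X-\tilde X\|\le Cr^{-2\sigma}\|\xi-\tilde\xi\|. \tag{25}
$$

*Step 2: the iteration map.* By (16), $t^+=t+\alpha rX_1$ and $v^+=(1-\alpha)r(\theta+E)$, where
$$
E=r^{4\sigma}\omega^{4\sigma-1}\Big(\alpha X_2-\alpha^2\int_0^1(1-\varsigma)\,z''(t+\varsigma\alpha rX_1)[X_1,X_1]\,d\varsigma\Big).
$$
We have $\|E\|\le Cr^{2\sigma}$, and (25) gives $\|E-\tilde E\|\le Cr^\sigma\|\xi-\tilde\xi\|$. The same bounds hold for $\alpha rX_1$. The iteration map thus has the form
$$
\Phi(t,\theta,\ell)=\big(t,\ \theta,\ (2-4\sigma)\ell-(1-4\sigma)\ln\omega(t,\theta,0)\big)+O(r^\sigma). \tag{26}
$$

For $u^0$ near $\bar z$, it follows that $\ell_{k+1}\ge3\ell_k/2$ and $\rho_{k+1}\le C\rho_k^{2-4\sigma}$. The iterates remain in the coordinate region, and $(t^k,\theta^k)$ has a limit $(t^*,\theta^*)$ with
$$
\|(t^k,\theta^k)-(t^*,\theta^*)\|\le C\exp(-\sigma\ell_k). \tag{27}
$$
This proves the convergence assertion.

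The main term in (26) has a Lipschitz inverse. On each branch, the remainder has an arbitrarily small Lipschitz constant when $\ell$ is large. For $|\ell-\tilde\ell|\le1$ this follows from the estimates above, and for other pairs it follows from the smallness of the remainder itself. So $\Phi$ has a Lipschitz inverse on each of the two branches. For the $N$-dimensional Hausdorff outer measure, there is therefore $C_1$ with
$$
\mathcal H^N(\Phi^{-1}(Q))\le C_1\mathcal H^N(Q)\quad\text{for every set }Q. \tag{28}
$$

*Step 3: the limit direction.* Let $\chi_*$ be $\chi$ in the curved case and $\tilde\chi$ in the defective case. We use the standard sublevel estimate for a nonzero analytic function, a consequence of the Weierstrass preparation theorem: for some $\beta>0$, the set $\{(t,\theta)\mid|\chi_*(t,\theta)|\le\eta\}$ has measure at most $C\eta^\beta$.

Let $\mathcal N$ be the set of starting points for which $\chi_*(t^*,\theta^*)=0$. By (27), $\Phi^k$ maps $\mathcal N$ into
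$$
Q_k=\{(t,\theta,\ell)\mid\ell\ge(3/2)^k,\ |\chi_*(t,\theta)|\le C\exp(-\sigma\ell)\}.
$$
Integrating the sublevel estimate in $\ell$ and applying (28), we get
$$
\mathcal H^N(\mathcal N)\le C_1^k\,\mathcal H^N(Q_k)\le CC_1^k\exp\big(-\beta\sigma(3/2)^k\big)\to0 .
$$
Hence, for almost every $u^0$, there is $\eta>0$ such that $|\chi_*(t^k,\theta^k)|\ge\eta$ for all large $k$.

*Step 4: conclusion.* At $r=\hat\tau=0$ we have $z'^{\rm T}\mathcal AX=M_t(\theta)X_1$. So there $\mathcal A$ is nonsingular if and only if $M_t(\theta)$ is.

In the curved case, along almost every run, the operator $\mathcal A$ with $\hat\tau=0$ has a uniformly bounded inverse for large $k$. This gives $\|L''(u^k)^{-1}\|\le C/r_k$, so the test in step 2 is passed for all large $k$. Also, $\rho_k^{1-4\sigma}\ge\rho_k\ln^2\rho_k$ for large $k$, and Lemma 3.1 gives (5). This proves (a).

In the defective case, the smallest singular value of $\mathcal A$ with $\hat\tau=0$ is $O(r)$, uniformly in $(t,\theta)$. For small $r$ this is incompatible with $\|\mathcal A^{-1}\|\le Cr^{-\sigma}$, so the unmodified branch is empty. The remaining assertion of (b) follows from Step 3 and Theorem 4.1. □

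Part (b) shows that the modifications are not an artifact of the particular test in step 2. Along almost every run, the exact Newton step is eventually undefined or bounded away from zero. Within the setting of Theorem 5.2, the conclusion of [11] that late iterations need no Hessian modifications thus extends to almost every run precisely when the solution manifold is curved.
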